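# Counting Null-Based Repairs under Inclusion Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A violated inclusion dependency can be repaired by deleting the referencing tuple or by inserting a referenced tuple padded with null values. Under this semantics, due to Bravo and Bertossi, a database has finitely many repairs. We ask how hard it is to count those that make at most $k$ changes. For every fixed set of inclusion dependencies, cyclic or not, and for databases that may contain null values, we prove that the problem is either solvable in polynomial time or #P-complete. The tractable sets are characterized by a syntactic condition that can be tested in polynomial time. For the total number of repairs, we obtain the same dichotomy when the attribute sets in the dependencies are not nested. With nesting the two problems can differ: we give a family of constraint sets $\mathit{IC}_m$ for which computing the total number is #P-complete for every $m\neq 6$, and takes polynomial time for $m=6$.

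## 1 Introduction

A database that violates its integrity constraints (ICs) can usually be made consistent in many ways. In [1], the consistent instances that differ minimally from the given one were called *repairs*, and an answer to a query was accepted if all of them return it. To know how strongly the data support an answer, or how much an inconsistency leaves undecided, repairs have to be counted.

Counting has been studied in depth for functional dependencies. In [17], a dichotomy between polynomial time (FP) and #P-completeness was obtained for counting the repairs that satisfy a self-join-free conjunctive query under primary keys. In [16], the problem of counting all repairs was classified for every set of functional dependencies. In [7], the dichotomy of [17] was extended to those sets.

For inclusion dependencies (INDs), the usual semantics are ill suited to counting. If only deletions are allowed, there is exactly one repair [8]. If arbitrary values can be inserted, one dangling reference may produce infinitely many. The dichotomy for foreign keys in [15] concerns a decision problem.

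The semantics of Bravo and Bertossi [5], later extended in [3], is different. Unknown attributes of inserted tuples receive the SQL null value, which triggers no further violations. The set of repairs is then finite [5, Proposition 1], but it may be exponentially large. Its members may also be very unequal, since one insertion can be the alternative to thousands of deletions. It is therefore natural to ask *how many repairs lie within a given number of changes of the database*. To our knowledge, neither this number nor the total number of null-based repairs has been studied.

Here we answer the question for all sets of ICs that consist of INDs, with no restriction on arities or cycles. First, we show that repairs correspond to the closed sets of a closure operator. Next, we define *hierarchical* sets of INDs, and prove that the problem is in FP for them and #P-complete for all other sets. Finally, we turn to the total number of repairs. We classify this problem when no attribute set used by the INDs strictly contains another, which covers all single-column references. We do not classify it in general, but we show that a classification has to account for isolated arithmetic coincidences.

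## 2 Preliminaries

We fix a finite relational schema and an infinite domain that contains $\mathit{null}$. An instance is a finite set of ground atoms, possibly containing $\mathit{null}$. An IND has the form

$$P[i_1,\dots,i_n]\subseteq Q[j_1,\dots,j_n], \tag{1}$$

where $n\ge1$, neither list repeats a position, and possibly $P=Q$. We call $\{i_1,\dots,i_n\}$ a *referencing side* of $P$, and $\{j_1,\dots,j_n\}$ a *referenced side* of $Q$. Throughout, $\mathit{IC}$ is a fixed finite set of INDs, from which those with two identical halves have been discarded. Key constraints are not imposed.

The *size* $|t|$ of an atom $t$ is its number of non-null entries. We say that $t$ *covers* $s$ if $s$ results from $t$ by replacing zero or more entries by $\mathit{null}$. The set of atoms covered by members of $X$ is ${\downarrow}X$. Maximality of atoms always refers to covering.

If a $P$-atom $t$ has no $\mathit{null}$ in positions $i_1,\dots,i_n$, its *stub* for (1) is the $Q$-atom with those values in positions $j_1,\dots,j_n$ and $\mathit{null}$ elsewhere. We write $\mathit{st}(X)$ for the set of all stubs of atoms in $X$. For INDs, the satisfaction relation $\models_N$ of [5], which is the simple-match semantics of SQL, says that $J$ is *consistent* iff $\mathit{st}(J)\subseteq{\downarrow}J$.

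**Definition 1.** Let $\Delta(D,J)$ be the symmetric difference of $D$ and $J$. We write $J\le_D J'$ if every atom in $\Delta(D,J)\setminus\Delta(D,J')$ is covered by an atom in $\Delta(D,J')\setminus\Delta(D,J)$. A *repair* of $D$ is a consistent instance $J$ such that no other consistent $J'$ has $J'\le_D J$. □

This is [5, Definitions 6 and 7], with the changes common to both instances cancelled before comparing (cf. also [3]). The cancellation is not explicit in [5], but without it $\le_D$ is not reflexive and the examples given there have infinitely many repairs. With it, $\le_D$ is the multiset ordering [11] induced by covering.

**Example 1.** Consider the INDs $\mathit{Exam}[1]\subseteq \mathit{Course}[1]$ and $\mathit{Course}[2]\subseteq \mathit{Prof}[1]$, with $\mathit{Prof}$ binary, and

$$D=\{\mathit{Exam}(c),\ \mathit{Exam}(d),\ \mathit{Course}(c,21),\ \mathit{Course}(d,21),\ \mathit{Course}(d,34)\}.$$

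A repair inserts $\mathit{Prof}(i,\mathit{null})$ for some professors $i$, and deletes the courses of the others. An exam $x$ left without a course is deleted or receives $\mathit{Course}(x,\mathit{null})$.

| Professors inserted | none | 21 | 34 | both |
|---|---|---|---|---|
| Number of repairs | 4 | 1 | 2 | 1 |
| Changes in each | 5 | 2 | 4 | 2 |

There are eight repairs, two of which make at most two changes. □

The problem $\#\mathit{Rep}_{\le}(\mathit{IC})$ asks, given $D$ and $k$, for the number of repairs $J$ with $|\Delta(D,J)|\le k$. It is equivalent to computing the polynomial

$$Z(D,z)=\sum_{J\text{ repair of }D}z^{|\Delta(D,J)|}.$$

The problem $\#\mathit{Rep}(\mathit{IC})$ asks for the total number $Z(D,1)$. Complexity is measured in data, and hardness is under polynomial-time Turing reductions. We use two known results.

**(A)** For a fixed monadic second-order formula with one free set variable, the satisfying sets of each cardinality can be counted in polynomial time on structures of bounded treewidth [2, 9].

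**(B)** Let $M$ be a nonsingular, nonnegative, rational $2\times2$ matrix with at least three positive entries, and let $w,w'$ be positive rational weights on $\{0,1\}$. For a simple connected bipartite graph $\Gamma=(V,V',E)$, it is #P-hard to compute

$$\sum_{\xi:V\cup V'\to\{0,1\}}\ \prod_{a\in V}w(\xi_a)\prod_{b\in V'}w'(\xi_b)\prod_{(a,b)\in E}M_{\xi_a\xi_b}. \tag{2}$$

This is [14, Theorem 3.2], an extension of [6], applied to the symmetric matrix $\left(\begin{smallmatrix}0&M\\M^{\top}&0\end{smallmatrix}\right)$, which is not block-rank-1. On a connected graph, its partition function is zero or a sum of two expressions (2).

## 3 Repairs as Closed Sets

The *cone* $\langle X\rangle$ is the least superset of $X$ closed under stubs and under ${\downarrow}$. We write $\mu(X)$ for the set of its maximal atoms. If $t$ covers $s$, then $\mathit{st}(s)\subseteq \mathit{st}(t)$. Hence the cone is obtained by closing first under stubs and then under ${\downarrow}$, and it can be computed in polynomial time. We will use the following facts freely:

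- The cone of a set is the union of the cones of its members.
- Atoms in $\langle t\rangle$ have size at most $|t|$, and those of size $|t|$ belong to $\mu(t)$.
- Every member of $\mu(t)$ other than $t$ is a stub of an atom in $\langle t\rangle$.
- $J$ is consistent iff $\langle J\rangle={\downarrow}J$.

**Definition 2.** For $K,X\subseteq D$, we say that $K$ *supports* $X$ if $\mathit{st}(X)\subseteq\langle K\rangle\cup{\downarrow}X$ or, equivalently, $\langle X\rangle\subseteq\langle K\rangle\cup{\downarrow}X$. The set $K$ is *closed* if it contains every set that it supports. □

Informally, once $K$ is kept, $X$ can be kept without further insertions.

**Theorem 1.** The map $J\mapsto J\cap D$ is a bijection from the repairs of $D$ onto the closed subsets of $D$. Its inverse maps $K$ to $J_K=K\cup\mu(K)$.

*Proof.* Since ${\downarrow}J_K=\langle K\rangle$, the instance $J_K$ is consistent. A closed $K$ contains $D\cap\langle K\rangle$, so $J_K\cap D=K$.

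Let $J$ be a repair and $K=J\cap D$. If $K$ supports $X$, then $J\cup X$ is consistent and $J\cup X\le_D J$, so $X\subseteq K$. Thus $K$ is closed. An atom $x\in\Delta(D,J_K)\setminus\Delta(D,J)$ lies in $\mu(K)\setminus J$. As $\langle K\rangle\subseteq{\downarrow}J$, some $y\in J$ strictly covers $x$. Then $y\notin\langle K\rangle$, so $y\in\Delta(D,J)\setminus\Delta(D,J_K)$. Hence $J_K\le_D J$, and $J=J_K$.

Conversely, let $K$ be closed, let $J\le_D J_K$ be consistent, and put $K'=J\cap D$. Then

$$\Delta(D,J_K)\setminus\Delta(D,J)\ \subseteq\ (K'\setminus K)\cup(\mu(K)\setminus J). \tag{3}$$

Every atom of $J\setminus D$ is in $J_K$ or is covered by an atom in (3). Therefore ${\downarrow}J\subseteq\langle K\rangle\cup{\downarrow}K'$. So $K$ supports $K'$, and $K'\subseteq K$.

Suppose that $K\setminus{\downarrow}J$ is nonempty, and take $t$ of largest size in it. Since $t\in\Delta(D,J)\setminus\Delta(D,J_K)$, it is strictly covered by an atom in $\langle t'\rangle$ for some $t'\in K$. Then $|t'|>|t|$, so $t'\in{\downarrow}J$, and hence $t\in{\downarrow}J$, a contradiction. Thus ${\downarrow}J=\langle K\rangle$ and $\mu(K)\subseteq J$. The sets in (3) are empty, and $J\le_D J_K$ gives $J=J_K$. □

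Let $\mathit{cl}(K)$ be the union of all sets supported by $K$. It contains $K$ and is supported by $K$. If it supports $X$, then $K$ supports $\mathit{cl}(K)\cup X$. So $\mathit{cl}(K)$ is the least closed superset of $K$, and

$$\langle \mathit{cl}(K)\rangle\subseteq\langle K\rangle\cup{\downarrow}D. \tag{4}$$

It can be computed by cascading deletions, as in [8]: starting from $D$, discard any atom with a stub that is neither in $\langle K\rangle$ nor covered by a remaining atom. The closed sets of a polynomial-time closure operator can be listed with polynomial delay [12].

**Corollary 1.** For INDs, repairs can be recognized in polynomial time and enumerated with polynomial delay. Both counting problems are in #P. □

**Example 2.** (Example 1 cont.) Let $\mathit{Course}$ be the edge set of a bipartite graph $(V,V',E)$ without isolated vertices, let $\mathit{Exam}=V$, and let $\mathit{Prof}$ be empty. A closed set is given by a set of professors and a set of exams adjacent to none of them. So the repairs correspond exactly to the independent sets of the graph. □

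## 4 Hierarchical Inclusion Dependencies

Counting is hard in Example 2 because one table links two unrelated attributes. It is easy when references follow a hierarchy, as when a room refers to a (campus, building) pair, which in turn refers to a campus. We borrow the name from the analogous condition on queries in [10].

**Definition 3.** $\mathit{IC}$ is *hierarchical* if the following hold.

- **(H1)** Every referencing side of a predicate is comparable under inclusion with every side of that predicate.
- **(H2)** Every side can be partitioned into a sequence of nonempty blocks so that (a) each IND maps the blocks of its referencing side, in order, to those of its referenced side; and (b) if $Y\subset Y'$ are sides of one predicate, the sequence of $Y$ is a prefix of that of $Y'$. □

**Example 3.** The set $\{\mathit{Room}[1,2]\subseteq \mathit{Bldg}[1,2],\ \mathit{Bldg}[1]\subseteq \mathit{Campus}[1]\}$ is hierarchical. So is the cyclic set $\{P[1,2]\subseteq P[2,1]\}$, with a single block. The INDs in Example 1 violate (H1). The INDs $P[1,2]\subseteq Q[1,2]$, $P[1]\subseteq R[1]$ and $Q[2]\subseteq R[1]$ satisfy (H1) but not (H2). □

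The *order graph* of $\mathit{IC}$ has a vertex $(P,Y,i,j)$ for each side $Y$ of $P$ and distinct $i,j\in Y$. Two vertices are adjacent if an IND maps one to the other, or if they are $(P,Y,i,j)$ and $(P,Y',i,j)$ with $Y\subset Y'$. A vertex $(P,Y,i,j)$ is *left* if some side of $P$ contained in $Y$ contains $i$ but not $j$. It is *right* if some such side contains $j$ but not $i$.

**Proposition 1.** (H2) holds iff no connected component of the order graph has both a left and a right vertex. Hence it can be decided in polynomial time whether $\mathit{IC}$ is hierarchical.

*Proof.* Given the partitions, the statement "the block of $i$ precedes that of $j$" is constant on components, true at left vertices and false at right ones.

Conversely, put $i\prec j$ in a side $Y$ of $P$ if $(P,Y,i,j)$ is connected to a left vertex. Exchanging the last two coordinates is an automorphism that exchanges left and right, so $\prec$ is asymmetric. Let $i\prec j$, and let $k$ be a third position in $Y$. Follow a path to a left vertex, carrying $k$ along. If the path enters a smaller side that omits $k$, then $i\prec k$. Otherwise it ends at a side with a subside containing $i$ but not $j$. Then $k\prec j$ if this subside contains $k$, and $i\prec k$ if it does not.

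So $\prec$ is a strict weak order, and we take its classes as blocks. The edges of the graph preserve $\prec$. Moreover, for sides $Y\subset Y'$, all positions in $Y$ precede those in $Y'\setminus Y$. This gives (a) and (b). □

An atom is a *trigger* if its non-null positions form a referencing side, and a *demand* if they form a referenced side. Every stub is a demand.

**Theorem 2.** If $\mathit{IC}$ is hierarchical, then $\#\mathit{Rep}_{\le}(\mathit{IC})$ and $\#\mathit{Rep}(\mathit{IC})$ are in FP.

*Proof.* Let $W=\mathit{st}(\langle D\rangle)$. For $A\subseteq W$, put $K_A=\{t\in D\mid \mathit{st}(t)\subseteq A\}$. The maps $K\mapsto W\cap\langle K\rangle$ and $A\mapsto K_A$ are inverse bijections between the closed sets and the sets $A$ such that:

1. $A=W\cap\langle K_A\rangle$.
2. There is no $B$ with $A\subsetneq B\subseteq W$ and $B\setminus A\subseteq{\downarrow}K_B$.

Indeed, a closed $K$ equals $K_A$ for $A=W\cap\langle K\rangle$. Given 1, if $B$ violates 2, then $K_A$ supports $K_B$ and $K_B\not\subseteq K_A$. Conversely, if $K_A$ supports some $X\not\subseteq K_A$, then $B=A\cup \mathit{st}(X)$ violates 2. The repair given by $A$ deletes $D\setminus K_A$, and inserts the maximal atoms of $A$ that are not in ${\downarrow}K_A$.

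Form a structure on the disjoint union of $W$, $D$, and the set of pairs $(t,h)$ with $t\in D$ and $h\in W\cap\langle t\rangle$. It records:

- the three sorts, and covering within $W$;
- links from $t$, and from each pair $(t,h)$, to the members of $\mathit{st}(t)$;
- a separate link from $(t,h)$ to $h$, and a flag on $(t,h)$ if $t$ covers $h$.

There is no link from $(t,h)$ to $t$. Conditions 1 and 2, and the resulting set of changes, are expressible in monadic second-order logic over this structure. By (A), it remains to bound its treewidth.

The *address* of a trigger or demand is the sequence of the sets of values in its blocks. Only boundedly many demands share an address. By (H2), if $x$ is a trigger or demand, the address of every demand in $\langle x\rangle$ is a prefix of that of $x$.

Suppose that $t\in D$ has a stub. By (H1), $t$ covers a largest trigger $x$, and $\mathit{st}(t)=\mathit{st}(x)$. A demand $h\in\langle t\rangle$ lies in $\langle x\rangle$ or is covered by $t$. In the latter case, (H1) shows that one of $h,x$ covers the other. So the addresses of the atoms in $\mathit{st}(t)\cup\{h\}$ are all prefixes of one address. This also holds if $t$ has no stubs.

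Now take the tree of all prefixes of addresses. Put in each node the members of $W$ whose address is a prefix of that node. Add one leaf for each $t$ and each $(t,h)$, containing it and its neighbors. This is a tree decomposition of bounded width. □

## 5 Non-Hierarchical Inclusion Dependencies

In this section $\mathit{IC}$ is not hierarchical. We construct a fixed instance that correlates a repair decision about a value $p$ with one about a value $q$. Copies of it will serve as the edges of a graph in (2).

All atoms in the construction have pairwise distinct non-null values, so none covers one of its own stubs. Every trigger has a stub with the same values. Every demand $h$ is a stub of some trigger $\hat h$ with the same values.

An atom is *left* if it contains $p$ but not $q$, *right* if it contains $q$ but not $p$, *central* if it contains both, and *neutral* otherwise. Atoms $u,v$ *touch* if a central atom lies in $\mu(u)\cap\langle v\rangle$ or in $\mu(v)\cap\langle u\rangle$.

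**Definition 4.** A *bridge* is a sequence $u_1,\dots,u_n$ of central atoms such that consecutive members touch, $\langle u_1\rangle$ contains a left demand, and $\langle u_n\rangle$ contains a right demand. □

Suppose that (H1) fails for a referencing side $Y$ and a side $Y'$. We take $n=1$, and let $u_1$ have non-null positions $Y\cup Y'$, with $p$ in $Y\setminus Y'$ and $q$ in $Y'\setminus Y$. This is a bridge, and $u_1$ has a left stub.

Otherwise (H2) fails, and the order graph has a path from a left to a right vertex. Realize each vertex $(P,Y,i,j)$ on it by a $P$-atom with non-null positions $Y$, with $p$ at $i$ and $q$ at $j$. Do this by copying values along INDs, restricting to smaller sides, and extending to larger sides with new values. Of any two consecutive atoms, one is then in the cone of the other. Replacing each non-trigger $x$ by $\hat x$ gives a bridge of triggers. We fix a shortest bridge of triggers, and among those one of least total size.

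In either case, only consecutive members touch, and no two members have the same cone. Only $\langle u_1\rangle$ contains left demands, and only $\langle u_n\rangle$ contains right demands.

Call $u_i$, with $1<i<n$, a *junction* if some central $h_i\in\mu(u_i)$ lies in the cones of both its neighbors. We may take $h_i\ne u_i$, passing if necessary to a stub of the same size. Then $h_i$ is a demand, and $\hat h_i$ could replace $u_i$ in the bridge, so $|h_i|=|u_i|$. The two neighbors do not touch, so $h_i\notin\mu(u_{i\pm1})$. Hence *both neighbors of a junction are larger than it*, and no two junctions are consecutive. The other members of the bridge are *ordinary*, and form the set $O$.

Let $\Lambda$ be the set of left demands in $\langle u_1\rangle$. Choose a maximal $\ell\in\Lambda$, in $\mu(u_1)$ if possible. Define $\Lambda'$ and $r$ in the same way from the right demands in $\langle u_n\rangle$. Let $\Phi$ be the cone generated by $\Lambda$, $\Lambda'$, $\hat\ell$, $\hat r$, the junctions, and the neutral atoms of $\langle O\rangle$.

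The *holes* are $\ell$, $r$ and the $h_i$. They form the set $H$, and will be left out of the database. For $h\in H$, put $F_h=\{f\in\Phi\setminus H\mid h\in\langle f\rangle\}$.

**Lemma 1.**

(a) Holes are maximal in $\Phi$. The cone of an atom of $\Phi$ contains at most one hole. Each $F_h$ is nonempty, and $O\cap\Phi=\emptyset$.

(b) The only ordinary atoms with $\ell$, $r$ or $h_i$ in their cones are $u_1$, $u_n$ and $u_{i\pm1}$, respectively.

(c) For $u\in O$, each atom of $\mu(u)\setminus\Phi$ is central. It lies in the cone of at most one other ordinary atom, which must be a neighbor of $u$.

(d) Two consecutive ordinary atoms can be named $u,v$ so that $\mu(u)\setminus\Phi$ meets $\langle v\rangle$.

(e) No nonempty $X\subseteq O$ has $\mu(u)\subseteq{\downarrow}X\cup(\Phi\setminus H)$ for all $u\in X$.

*Proof.* A member of the bridge with $h_i$ in its cone touches $u_i$. With the minimality of the bridge, this gives (b), and shows that the cone of each generator of $\Phi$ contains at most one hole. That hole is maximal in this cone. For a generator $x\in\Lambda$, the reason is that an atom of $\mu(x)$ covering $\ell$ belongs to $\Lambda$. The case of $\Lambda'$ is symmetric, and the others are immediate. The sets $F_h$ contain $\hat\ell$, $\hat r$ and $u_i$, respectively.

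Every central atom of $\Phi$ lies in the cone of a junction. Consequently, if $u\in O$ and $x\in\langle u\rangle$ has size $|u|$, then $x\notin\Phi$: the junction would touch $u$, and so be smaller than $x$. Taking $x=u$ completes (a).

Non-central atoms of $\mu(u)$ are demands, and belong to $\Phi$ by construction. The rest of (c) holds because $u$ touches only its neighbors and is not a junction.

For (d), take a central $x\in\mu(u)\cap\langle v\rangle$. If $x\in\Phi$, it lies in the cone of a junction, which must be the other neighbor of $u$. This would make $u$ a junction.

For (e), suppose first that the bridge consists of triggers, and take $u\in X$ of largest size. Its stub of the same size is not in $\Phi$, so it is another member of $X$. Iterating, we reach a cycle, and hence two members of the bridge with the same cone. This is impossible. If instead (H1) fails, some $x\in\mu(u_1)\setminus\{u_1\}$ covers the left stub of $u_1$. Either $x$ is central, and so is outside $\Phi$, or $x$ is left, and then $\ell\in\mu(u_1)$. In both cases the inclusion fails. □

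Let $\Gamma=(V,V',E)$ be a bipartite graph without isolated vertices, whose vertices are new constants. For each edge $(a,b)$, take a copy of $O\cup(\Phi\setminus H)$ with $a,b$ in place of $p,q$. Let $D_\Gamma$ be the union of these copies.

**Definition 5.** A *state* is a pair $(K,A)$, with $K\subseteq O$ and $A\subseteq H$, such that:

- **(S1)** $H\cap\langle K\rangle\subseteq A$.
- **(S2)** No nonempty $X\subseteq O\setminus K$ has $\mu(u)\subseteq\langle K\rangle\cup{\downarrow}X\cup(\Phi\setminus H)\cup A$ for all $u\in X$.

Put $\mathit{in}(K)=\mu(K)\setminus(\Phi\cup O)$. The *cost* of the state is $|O\setminus K|+|\mathit{in}(K)|+\sum_i c_i$, where the sum ranges over the junctions and

$$c_i=\begin{cases}|F_{h_i}|&\text{if }h_i\notin A,\\ 1&\text{if }h_i\in A\setminus\langle K\rangle,\\ 0&\text{if }h_i\in\langle K\rangle.\end{cases}$$

For $\alpha,\beta\in\{0,1\}$, let $M_{\alpha\beta}(z)$ be the sum of $z^{\text{cost}}$ over the states in which $\ell\in A$ has truth value $\alpha$ and $r\in A$ has truth value $\beta$. □

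**Example 4.** (Example 1 cont.) Here $u_1=\mathit{Course}(q,p)$, $\ell=\mathit{Prof}(p,\mathit{null})$ and $r=\mathit{Course}(q,\mathit{null})$. The states are $(\emptyset,\emptyset)$, $(\emptyset,\{r\})$ and $(\{u_1\},\{\ell,r\})$. So $M(z)=\left(\begin{smallmatrix}z&z\\0&1\end{smallmatrix}\right)$. □

**Lemma 2.** $Z(D_\Gamma,z)$ equals (2) for $M=M(z)$, where

$$(w(0),w(1))=\begin{cases}(z^{|F_\ell|},\ z)&\text{if }\ell\in\mu(u_1),\\ (z^{|F_\ell|}+z-1,\ 1)&\text{otherwise,}\end{cases}$$

and $w'$ is defined in the same way from $r$ and $u_n$.

*Proof.* For the moment, let $O,\Phi,H$ denote the unions of their copies. Lemma 1(a) holds for these unions too. We claim that $C\mapsto(K,A)=(C\cap O,\ H\cap\langle C\rangle)$ is a bijection from the closed subsets of $D_\Gamma$ to the states, with inverse

$$C=K\cup\Big((\Phi\setminus H)\setminus\bigcup_{h\notin A}F_h\Big). \tag{5}$$

Let $C$ be closed. If $f\in\Phi\setminus H$ has no hole outside $A$ in its cone, then $C$ supports $\langle f\rangle\setminus H$. This gives (5), and (S1) is clear. If $X$ violated (S2), then $C$ would support $X\cup(\langle X\rangle\cap(\Phi\setminus H))$, contrary to closedness.

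Conversely, define $C$ from a state by (5). Then $H\cap\langle C\rangle=A$ by (S1) and Lemma 1(a). Suppose that $C$ supports $X$. Since holes are maximal in $\Phi$,

$$\langle X\rangle\subseteq\langle K\rangle\cup{\downarrow}(X\cap O)\cup(\Phi\setminus H)\cup A.$$

By (S2), $X\cap O\subseteq K$. So all holes in $\langle X\rangle$ are in $A$, and $X\subseteq C$. This proves the claim.

By Theorem 1, the corresponding repair deletes $O\setminus K$ and the sets $F_h$ with $h\notin A$. It inserts $\mathit{in}(K)$ and those holes in $A$ that are not strictly covered by an atom of $\langle K\rangle$.

For $u\in O$, an atom of $\mu(u)$ outside $\Phi\setminus H$ is either central, and so belongs to a single edge, or is a copy of $\ell$ or $r$. In the latter case no ordinary atom covers it, and by (S1) it lies in $\langle K\rangle$ only if it lies in $A$. Hence a state of the union is a choice of one state per edge, such that the choices agree on the shared holes $\ell_a$ and $r_b$.

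The costs of these states account for all changes except those to the shared holes and their sets $F_h$. At $a\in V$, the remaining factor is $z^{|F_\ell|}$ if $\ell_a\notin A$. If $\ell_a\in A$ and $\ell\in\mu(u_1)$, it is $z$.

If $\ell_a\in A$ and $\ell\notin\mu(u_1)$, the factor is $1$, plus an excess $z-1$ when no copy of $u_1$ at $a$ is kept. Here $\ell_a$ plays no role in (S2). Removing it from $A$ is therefore a bijection from the states with an excess to those with $\ell_a\notin A$, and it preserves edge costs. Transferring the excess along this bijection gives $w$. The vertices in $V'$ are treated in the same way. □

The main step is to show that the correlation along the bridge does not cancel out. We use a sign-reversing exchange of tails, in the manner of [13].

**Lemma 3.** $\det M(z)$ is not the zero polynomial, and at least three entries of $M(z)$ are nonzero.

*Proof.* List the items $\ell,u_1,\dots,u_n,r$ in this order, with each junction replaced by its hole, and regard a state as a set of items. The determinant is a signed sum over pairs of states $S=(K,A)$ and $S'=(K',A')$, where $\ell\in A'\setminus A$ and $r$ belongs to exactly one of $A,A'$. The sign is positive iff $r\in A'$. The exponent of $z$ is the total cost.

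Put $I=\mathit{in}(O)$. Call $u\in O$ a *cut* for the pair if $u\in K\cap K'$, or if $\mu(u)$ contains an atom of $I$ outside $\langle K\cup K'\rangle$. In the second case $u$ belongs to neither state. Nor can it then occur in a set violating (S2) for any subset of $K\cup K'$, because $I$ is disjoint from ${\downarrow}O\cup\Phi$.

If there is a cut, exchange the parts of $S$ and $S'$ that follow the first cut. We check that this gives two states with the same total cost.

- (S1) relates only adjacent items, by Lemma 1(b), and the two states agree at the cut.
- A set violating (S2) after the exchange cannot contain the cut. By Lemma 1(b,c), a nonempty part of it consisting of all its members on one side of the cut would violate (S2) for $S$ or $S'$.
- By the same lemma, the cost is a sum of terms, each depending on at most two consecutive ordinary atoms, or on a junction hole and its two neighbors. No term involves items on both sides of the cut.

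The exchange preserves $K\cap K'$ and $K\cup K'$, and hence the cuts. It moves $r$, and hence reverses the sign. So all pairs with a cut cancel.

A pair without a cut has $K\cap K'=\emptyset$ and $I\subseteq \mathit{in}(K)\cup \mathit{in}(K')$. Its total cost is therefore at least $|O|+|I|$. Equality holds iff $K,K'$ partition $O$, the sets $\mathit{in}(K),\mathit{in}(K')$ partition $I$, and every junction hole lies in $\langle K\rangle\cap\langle K'\rangle$.

Assume equality, and suppose that consecutive ordinary atoms $u,v$ lie in different states. Take $x\in(\mu(u)\cap\langle v\rangle)\setminus\Phi$ by Lemma 1(d). Say $u\in K$, the other case being symmetric. If $x\in O$, then (S2) puts $x$ in both $K$ and $K'$. If $x\notin O$, then $x\in \mathit{in}(K)$ by Lemma 1(c). So $x\in I$, and since $x\in\langle K'\rangle$, also $x\in \mathit{in}(K')$. Both conclusions contradict equality.

Thus each maximal run of ordinary atoms lies in one state, and the runs alternate across junctions. The first run is in $K'$, since $\ell\notin A$. By (S1), both states contain all junction holes, and $r$ goes with $u_n$. This determines the pair.

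Conversely, the pair just described satisfies (S1). By Lemma 1(b,c), a set violating (S2) for either of its members would contradict Lemma 1(e). By Lemma 1(c), $\mathit{in}(K)$ and $\mathit{in}(K')$ partition $I$. So it is a pair of states without a cut that attains equality. The coefficient of $z^{|O|+|I|}$ in $\det M(z)$ is therefore $\pm1$.

Finally, $(O,H)$ is a state, and so is $(\emptyset,\emptyset)$ by Lemma 1(e). If $\ell\notin\mu(u_1)$, then $(\emptyset,\{\ell\})$ is a state. Otherwise no atom of the one-edge instance covers $\ell$. By (4), $\mathit{cl}(F_r)$ then gives a state that contains $r$ but not $\ell$. □

**Theorem 3.** For every finite set $\mathit{IC}$ of INDs, $\#\mathit{Rep}_{\le}(\mathit{IC})$ is in FP if $\mathit{IC}$ is hierarchical, and is #P-complete otherwise.

*Proof.* By Theorem 2 and Corollary 1, only hardness remains. Fix an integer $z\ge1$ that is not a root of $\det M(z)$. An oracle for $\#\mathit{Rep}_{\le}(\mathit{IC})$ yields $Z(D_\Gamma,z)$. By Lemmas 2 and 3, this is a sum (2) that is #P-hard by (B). □

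## 6 The Total Number of Repairs

The proof of Theorem 3 applies to $\#\mathit{Rep}(\mathit{IC})$ unless $z=1$ is a root of the determinant. When (H1) fails, this obstacle can always be avoided.

**Theorem 4.** If $\mathit{IC}$ violates (H1), then $\#\mathit{Rep}(\mathit{IC})$ is #P-complete.

*Proof.* Here $O=\{u_1\}$. Let $N$ consist of the atoms of $\mu(u_1)\setminus\{u_1\}$ outside $\Phi\setminus H$. The states are $(O,H)$ and the pairs $(\emptyset,A)$ with $N\not\subseteq A$. By the proof of Lemma 1(e), there are three cases. If $N$ has a central atom, then $M(1)=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. If $N=\{\ell\}$, then $M(1)=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. In both cases (B) applies.

If $N=\{\ell,r\}$, remove all left atoms from $D_\Gamma$. Write $u_{ab}$ for the copies of $u_1$. As in (5), a closed set $C$ is determined by the $u_{ab}$ that it contains and by $B=\{b\mid r_b\in\langle C\rangle\}$.

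If $u_{ab}\in C$, then $b\in B$. In that case $C$ also supports $\{u_{ab'}\}$ for every neighbor $b'\in B$ of $a$, because $\langle u_{ab}\rangle$ contains the required left atoms. Nothing else is forced, since no atom of the instance covers an $\ell_a$ or an $r_b$. So $B$ is arbitrary, and each $a$ keeps all or none of its edges into $B$. The number of repairs is

$$\sum_{B\subseteq V'}2^{|\{a\,\mid\, a\text{ has a neighbor in }B\}|}.$$

Let $V'$ be the vertex set and $V$ the edge set of a given bipartite graph, joined by incidence. The sum is then (2) for that graph, with unit weights and $M=\left(\begin{smallmatrix}1&2\\2&2\end{smallmatrix}\right)$. □

When sides are not nested, (H2) holds with one block per side. Theorems 2 and 4 then give a complete classification.

**Corollary 2.** Suppose that no side is strictly contained in another side of the same predicate, as happens when all INDs are unary. Then $\#\mathit{Rep}(\mathit{IC})$ is in FP if every predicate with a referencing side has no other side, and is #P-complete otherwise. □

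One might expect the failure of (H2) to imply hardness as well. It does not. For $m\ge0$, let $\mathit{IC}_m$ be the following acyclic set, over unary predicates $L,R$ and binary predicates $U_i,S_i$:

$$L[1]\subseteq U_0[1],\qquad R[1]\subseteq S_m[2],$$
$$U_i[1,2]\subseteq S_i[1,2]\quad(0\le i\le m),\qquad U_i[1,2]\subseteq S_{i-1}[1,2]\quad(1\le i\le m).$$

It satisfies (H1). It violates (H2), because $U_0$ puts position 1 first and $S_m$ puts position 2 first. Hence $\#\mathit{Rep}_{\le}(\mathit{IC}_m)$ is #P-complete for every $m$.

**Theorem 5.** $\#\mathit{Rep}(\mathit{IC}_m)$ is in FP for $m=6$, and is #P-complete for every $m\ne6$.

*Proof.* For non-null values $a,b$, let $D_{ab}$ consist of the atoms $U_i(a,b)$ and $S_i(a,b)$ in $D$. A closed subset of $D$ contains all atoms with a $\mathit{null}$, since these have no stubs, and an arbitrary closed subset $K_{ab}$ of each $D_{ab}$. An atom $L(a)\in D$ is forced if $U_0(a,\mathit{null})\in D$ or some $U_0(a,b)$ is kept, and is optional otherwise. Likewise, $R(b)\in D$ is forced if $S_m(\mathit{null},b)\in D$ or some $S_m(a,b)$ lies in $\langle K_{ab}\rangle$, and is optional otherwise.

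Let $N_{ab}$ be the $2\times2$ matrix that counts the closed subsets of $D_{ab}$ according to the truth values of $U_0(a,b)\in K_{ab}$ and $S_m(a,b)\in\langle K_{ab}\rangle$. If $D_{ab}$ lacks some $U_i(a,b)$ or contains some $S_i(a,b)$, the choices on the two sides of that atom are independent. Then $N_{ab}$ has rank one.

Otherwise, call $D_{ab}$ *full*. A closed subset is then described by the bit string $s_0\cdots s_m$ that tells which $S_i(a,b)$ are inserted. The strings that occur are those in which every 1, except possibly $s_0$, has an adjacent 1. They are read by an automaton whose three states are "last bit 0", "last bit 1, and a 1 must follow", and "last bit 1, with no obligation". Its transition matrix is

$$T=\begin{pmatrix}1&1&0\\0&0&1\\1&0&1\end{pmatrix},\qquad\text{with}\qquad T^6=\begin{pmatrix}12&7&9\\9&5&7\\16&9&12\end{pmatrix}.$$

So $N_{ab}$ is the matrix $N_m$ formed by the four corners of $T^m$. In particular, $N_6=\left(\begin{smallmatrix}12&9\\16&12\end{smallmatrix}\right)$ has rank one.

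For $m=6$ we can therefore write $N_{ab}(\alpha,\beta)=x_{ab}(\alpha)\,y_{ab}(\beta)$ for all $a,b$. The number of repairs is

$$\prod_a\Big(\prod_b\big(x_{ab}(0)+x_{ab}(1)\big)+\epsilon_a\prod_b x_{ab}(0)\Big)$$

times the corresponding product over $b$ for the $y_{ab}$. Here $\epsilon_a$ is 1 if $L(a)\in D$ and $U_0(a,\mathit{null})\notin D$, and is 0 otherwise. This can be evaluated in polynomial time.

For hardness, take a full $D_{ab}$ for each edge of a bipartite graph, and add $L(a)$ and $R(b)$ for its vertices. Let $\xi$ record which of these unary atoms are kept. The number of repairs is (2), with unit weights and the positive matrix $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)N_m\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. By (B), it suffices to show that $d_m=\det N_m$ is nonzero for $m\neq6$.

The $d_m$ are Padovan numbers of negative index, whose zeros are known (cf. [4]). We include a short proof by Skolem's $p$-adic method. Since $\det T=1$, we have $d_m=(T^{-m})_{22}$, which also defines $d_m$ for negative $m$. By the Cayley–Hamilton theorem, $d_{m+3}=d_{m+2}-2d_{m+1}+d_m$. Thus

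$$d_{-2},\dots,d_9\ =\ 0,\ 0,\ 1,\ 1,\ -1,\ -2,\ 1,\ 4,\ 0,\ -7,\ -3,\ 11,$$

and $d_{10}=10$, $d_{11}=-15$, $d_{18}=145$.

Squaring $T^6$ gives the identity matrix modulo 5. So $T^{-12}=\mathrm{Id}+5G$ for an integer matrix $G$. Write $m=e+12n$, with $-2\le e\le9$ and $n\geq 0$. Then $d_m\equiv d_e\pmod5$, so $d_m\neq0$ unless $e\in\{-2,-1,6\}$. For these $e$, and $n\ge1$,

$$d_m=n\,d_{e+12}+\sum_{j=2}^{n}\binom nj5^j\,(T^{-e}G^j)_{22}.$$

The first term has 5-adic valuation $v_5(n)+1$. Every other term has valuation at least $v_5(n)+j-v_5(j)\ge v_5(n)+2$. Hence $d_m\ne0$, and the only zero with $m\ge0$ is $m=6$. □

## 7 Conclusions

We have classified, for every set of inclusion dependencies, the data complexity of counting the null-based repairs within a given distance of a database. The problem is in FP for hierarchical sets and #P-complete for all others. Recognizing and enumerating repairs is tractable in all cases.

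For the total number of repairs our classification is partial. It leaves open the sets that satisfy (H1) and violate (H2). Theorem 5 shows that this region contains both tractable and hard sets, and that the difference between them may come down to one zero of a linear recurrence. We do not know whether a dichotomy holds there. Approximate counting, and the combination of INDs with key constraints, also remain open.
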